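# A Short Proof of Convergence Rates for Learning Linear Operators from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Hoop, Kovachki, Nelsen, and Stuart established convergence rates for the Bayesian recovery of a possibly unbounded linear operator, diagonal in a known basis, from noisy evaluations at random inputs. We give a short, self-contained proof of their main theorem, including all three test smoothness regimes and the little-$o$ bias estimate. The error in each eigenvalue decreases as its input energy grows, and the errors at zero energy are already summable. One application of Chebyshev's inequality therefore removes the random design. No inverse moments or chi-square calculations are needed, and a fourth moment bound replaces Gaussianity of the inputs. The same viewpoint yields the high probability theorem and matching lower bounds.

**Key words.** operator learning, Bayesian inverse problems, posterior contraction, random design

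**AMS subject classifications.** 62G20, 62C10, 68T05

## 1. Introduction

Many data-driven models in scientific computing approximate a map between function spaces from examples. Linear maps are the first setting in which the required amount of data can be determined precisely. Let $H$ be a real, separable, infinite-dimensional Hilbert space, and suppose that an unknown self-adjoint operator $L^\dagger$ is observed through

$$y_n=L^\dagger x_n+\eta_n,\qquad n\in\{1,\dots,N\},\tag{1.1}$$

with random inputs $x_n$ and Gaussian white noise $\eta_n$. When the eigenbasis of $L^\dagger$ is known, de Hoop, Kovachki, Nelsen, and Stuart [3, Thm. 3.1] bound the expected test error of a Gaussian posterior, allowing the test and training distributions to differ. We revisit their theorem with the following question in mind:

*How much must be known about the random design to obtain these rates?*

The proof in [3] writes the error as three random series and cuts each at a critical frequency. It estimates the six pieces using exact chi-square moments, including two negative moments, and two summation lemmas of Knapik, van der Vaart, and van Zanten [5]. The journal version [4] admits more general inputs and also follows the program of [5].

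Subsequent work treats non-diagonal regression [7], contraction in Sobolev operator norms [1], and nonlinear operators [9]. These papers use different models or losses and do not supply a shorter proof of the theorem considered here. The analysis of ridge regression by Mourtada and Rosasco [8] is similar to ours in purpose, but rests on exchangeability and operator convexity.

Two ingredients of our proof have clear precedents. Separating good designs from bad ones is a standard device in least squares theory; see, e.g., [2], where the estimator is truncated to limit the loss on the bad event. Our two deterministic sums are special cases of [5, Lems. 8.1 and 8.2], and we prove them directly with the same elementary ideas. The simplification comes from separating good and bad designs *one coordinate at a time*, with the prior limiting the loss. The total cost of the bad coordinates is then $O(N^{-1})$, which every rate in the theorem absorbs.

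**1.1. Our Contributions.** The model and the upper rates are due to [3]. This paper provides:

(i) a proof of [3, Thm. 3.1] whose only estimate on the design is Chebyshev's inequality;

(ii) a proof of the high probability version [3, Thm. 3.3] without union bounds or concentration inequalities for dependent series;

(iii) matching lower bounds for every admissible truth, without the vanishing factor $\tau_N$ that appears for the posterior mean in [3, Thm. 3.5] and [4, Thm. 3.4].

Section 2 describes the model and computes the error for a fixed design. Section 3 states the results, Section 4 compares the arguments, and Section 5 concludes. The theorems are proved in Appendix A. Contribution (i) consists of Proposition 2.3 and the first proof in that appendix. The single lemma in Appendix B is used only for (ii).

## 2. Problem Formulation

We fix notation in Subsection 2.1, derive the posterior in Subsection 2.2, and give the assumptions and error formulae in Subsection 2.3.

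**2.1. Preliminaries.** We write $p\wedge q=\min\{p,q\}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ denote comparison up to positive constants that depend only on the fixed model. The space $\mathcal H^s$ consists of real sequences $\ell$ with $\sum_j j^{2s}\ell_j^2<\infty$. All exchanges of sums and expectations involve nonnegative terms and follow from Tonelli's theorem.

Fix an orthonormal basis $\{\varphi_j\}_{j\ge1}$ of $H$. We identify a real sequence $\ell$ with the operator $L=\sum_j\ell_j\,\varphi_j\otimes\varphi_j$ on its maximal domain. For a test measure $\nu'$ on $H$, Parseval's identity gives

$$\|L\|_{L^2_{\nu'}}^2:=\mathbb E^{x'\sim\nu'}\|Lx'\|^2=\sum_j\vartheta_j^2\ell_j^2,\qquad \vartheta_j^2:=\mathbb E^{x'\sim\nu'}\langle\varphi_j,x'\rangle^2.\tag{2.1}$$

**2.2. Bayesian Inversion.** Let $X=(x_1,\dots,x_N)$ consist of i.i.d. draws from a measure $\nu$ on $H$. In coordinates, (1.1) means

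$$y_{jn}=g_{jn}\ell_j^\dagger+\gamma\xi_{jn},\qquad g_{jn}:=\langle\varphi_j,x_n\rangle,\tag{2.2}$$

where $\gamma>0$ and the $\xi_{jn}$ are i.i.d. $\mathcal N(0,1)$, independent of $X$. The prior on the eigenvalues is $\bigotimes_j\mathcal N(0,\sigma_j^2)$, independent of the inputs and noise. Set

$$w_j^2:=\mathbb Eg_{j1}^2,\qquad W_j:=\frac1{w_j^{2}}\sum_{n=1}^Ng_{jn}^2,\qquad a_j:=\frac{\sigma_j^2w_j^2}{\gamma^2},\qquad r_j(t):=\frac1{1+a_jt}\quad(t\ge0).$$

We call $W_j$ the *input energy* in coordinate $j$. Its mean is $N$.

Given $X$, the Bayesian model is a product over $j$. The $j$th posterior density at $z\in\mathbb R$ is proportional to

$$\exp\Big(-\frac{z^2}{2\sigma_j^2}-\frac1{2\gamma^2}\sum_n(y_{jn}-g_{jn}z)^2\Big).$$

Reading off the quadratic and linear coefficients gives the posterior of [3, Prop. 2.18]:

$$\mu_N^{Y,X}=\bigotimes_j\mathcal N\big(\bar\ell_j^{(N)},\,\sigma_j^2r_j(W_j)\big),\qquad \bar\ell_j^{(N)}=\frac{\sigma_j^2r_j(W_j)}{\gamma^2}\sum_ng_{jn}y_{jn}.\tag{2.3}$$

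We denote a posterior sample by $L^{(N)}$ and the posterior mean by $\bar L^{(N)}$.

**2.3. Theorem Setting.**

*2.3.1. Main Assumptions.*

**Assumption 2.1.** *There are real numbers $\alpha_0,\alpha_1,\alpha_3,s$, and $\kappa\ge1$ such that:*

*(i) $\ell^\dagger\in\mathcal H^s$;*

*(ii) $\vartheta_j^2\asymp j^{-2\alpha_0}$, $w_j^2\asymp j^{-2\alpha_1}$, and $\sigma_j^2\asymp j^{-2\alpha_3}$;*

*(iii) $(\alpha_0\wedge\alpha_1)+s>0$ and $(\alpha_0\wedge\alpha_1)+\alpha_3>1/2$;*

*(iv) $\mathbb Eg_{j1}^4\le\kappa w_j^4$ for every $j$.*

*Remark 2.2.* The hypotheses of [3, Thm. 3.1] contain (i)–(iii) for every $s$ allowed there. The inputs in that theorem are centered Gaussian, so (iv) holds with $\kappa=3$. We assume nothing about dependence across $j$, so the input covariance need not commute with $L^\dagger$.

Condition (iv) also holds for any Karhunen–Loève series with independent, centered, unit variance coefficients whose fourth moments are at most $K$. Expanding the fourth power and applying Fatou's lemma gives $\kappa=\max\{K,3\}$. Finally, we use $\nu'$ only through the series in (2.1). Taking that series as the definition of the loss covers the nonsummable weights allowed in [4, Thm. 1.3]. ◊

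*2.3.2. Error Characterization.* Define the test errors for a fixed design by

$$\mathcal E_N:=\mathbb E\Big[\|L^\dagger-L^{(N)}\|^2_{L^2_{\nu'}}\,\Big|\,X\Big],\qquad \bar{\mathcal E}_N:=\mathbb E\Big[\|L^\dagger-\bar L^{(N)}\|^2_{L^2_{\nu'}}\,\Big|\,X\Big].$$

The following is the usual bias–variance identity; compare [3, (A.1)–(A.3)].

**Proposition 2.3.** *With $R_j:=r_j(W_j)\in(0,1]$,*

$$\bar{\mathcal E}_N=\sum_j\vartheta_j^2\big[(\ell_j^\dagger)^2R_j^2+\sigma_j^2R_j(1-R_j)\big],\qquad \mathcal E_N=\sum_j\vartheta_j^2\big[(\ell_j^\dagger)^2R_j^2+\sigma_j^2R_j(2-R_j)\big].\tag{2.4}$$

*Proof.* Insert (2.2) into (2.3) and use $a_jW_jR_j=1-R_j$ to get

$$\bar\ell_j^{(N)}-\ell_j^\dagger=-R_j\ell_j^\dagger+\gamma^{-1}\sigma_j^2R_j\sum_ng_{jn}\xi_{jn}.$$

Given $X$, the last term is centered with variance $\sigma_j^2R_j^2a_jW_j=\sigma_j^2R_j(1-R_j)$. Sampling from the posterior adds the variance $\sigma_j^2R_j$. Now sum using (2.1). ∎

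## 3. Convergence Theory

The rates involve three exponents, all positive by Assumption 2.1:

$$u:=2(\alpha_1+\alpha_3),\qquad b:=\frac{\alpha_0+s}{\alpha_1+\alpha_3},\qquad v:=\frac{\alpha_0+\alpha_3-1/2}{\alpha_1+\alpha_3}=1-\frac{\alpha_1+1/2-\alpha_0}{\alpha_1+\alpha_3}.$$

For $t\ge3$, define

$$\rho(t):=\begin{cases}t^{-v},&\alpha_0<\alpha_1+1/2,\\ t^{-1}\log t,&\alpha_0=\alpha_1+1/2,\\ t^{-1},&\alpha_0>\alpha_1+1/2.\end{cases}\tag{3.1}$$

The three cases are $v<1$, $v=1$, and $v>1$. In each of them, $\rho(t)\ge\max\{t^{-1},t^{-v}\}$.

**3.1. Upper Bounds.** By Remark 2.2, the first result contains [3, Thm. 3.1] in full.

**Theorem 3.1.** *Under Assumption 2.1, as $N\to\infty$,*

$$\mathbb E\|L^\dagger-L^{(N)}\|^2_{L^2_{\nu'}}=\begin{cases}o(N^{-b})+O(\rho(N)),&b<2,\\ O(\rho(N)),&b\ge2.\end{cases}\tag{3.2}$$

*The posterior mean $\bar L^{(N)}$ satisfies the same bound.*

Markov's inequality turns this into posterior contraction.

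**Corollary 3.2.** *If the left side of (3.2) is $O(\varepsilon_N^2)$, then for every $M_N\to\infty$,*

$$\mathbb E\,\mu_N^{Y,X}\big\{L:\|L-L^\dagger\|_{L^2_{\nu'}}\ge M_N\varepsilon_N\big\}\to0.$$

**Theorem 3.3 (High Probability Upper Bound).** *Let Assumption 2.1 hold and fix $\delta\in(0,1)$. With probability at least $1-\exp(-N\delta^2/(4\kappa))$, both $\mathcal E_N$ and $\bar{\mathcal E}_N$ are bounded by a deterministic sequence of the order of the right side of (3.2), with $(1-\delta)N$ in place of $N$.*

For Gaussian inputs, this gives [3, Thm. 3.3] with the explicit constants $C=1$ and $c=1/12$.

**3.2. Lower Bounds.** The exact order of the error is

$$Q_N:=\rho(N)+\sum_jj^{-2\alpha_0}(\ell_j^\dagger)^2\Big(1\wedge\frac{j^u}N\Big)^2.$$

**Theorem 3.4.** *Under Assumption 2.1, for $N\ge3$ and $\delta\in(0,1)$, the bounds*

$$\mathcal E_N\gtrsim Q_N,\qquad \bar{\mathcal E}_N\gtrsim(1-\delta)Q_N\tag{3.3}$$

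*hold with probability at least $1-2q$, where $q:=\sup_j\mathbb P\{|W_j-N|>\delta N\}$. Moreover, $\mathbb E\mathcal E_N\asymp\mathbb E\bar{\mathcal E}_N\asymp Q_N$ for all sufficiently large $N$.*

The last assertion strengthens [3, Thm. 3.5]. For centered Gaussian inputs, $W_j\sim\chi^2(N)$ and $q\le2e^{-N\delta^2/8}$ by [10, Ex. 2.11], so (3.3) also gives [3, Thm. 3.6]. Choosing $\nu'=\nu$ in Theorems 3.1 and 3.4 recovers the excess risk bounds of [3, Thm. 3.7].

## 4. Discussion

At low frequencies, the proof in [3] bounds $r_j(W_j)$ by $(a_jW_j)^{-1}$. This introduces a singularity at $W_j=0$, which must be integrated using negative moments. The high frequencies then need separate estimates. The actual error has no such singularity, because at zero input energy the posterior equals the prior. Keeping this fact gives the single inequality (A.1), valid at all frequencies. It replaces the six estimates of random series.

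The two arguments use different information about the design. For example, let $x=\sum_jw_j\zeta_j\varphi_j$, where the $\zeta_j$ are independent and take the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$. Then $\mathbb P\{W_j=0\}=2^{-N}$, so every negative moment of $W_j$ is infinite. Our proof applies with $\kappa=2$.

It is important to treat the coordinates separately. For Gaussian inputs with covariance diagonal in $\{\varphi_j\}$, the $W_j$ are i.i.d. and $\inf_jW_j=0$ almost surely. The event that all coordinates are well observed therefore has probability zero. What is small is the total *prior error* carried by the poorly observed coordinates. Its expectation involves only marginal probabilities, so dependence across $j$ plays no role.

## 5. Conclusion

The rates of [3] follow from monotonicity in the input energy, finiteness of the prior test error, and a variance bound. The argument uses the known eigenbasis in an essential way, as does the original theorem. We have not considered non-diagonal operators or the separate results of [3] on the generalization gap.

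## Appendix A. Proofs of Main Results

**Proof of Theorem 3.1.** For $t\ge0$, put

$$f_j(t):=\vartheta_j^2(\ell_j^\dagger)^2r_j(t)^2+\vartheta_j^2\sigma_j^2r_j(t),\qquad F(t):=\sum_jf_j(t)=B(t)+V(t),$$

where $B$ and $V$ are the sums of the first and second terms, respectively. By Assumption 2.1(i)–(iii),

$$F(0)\asymp\sum_jj^{-2\alpha_0}(\ell_j^\dagger)^2+\sum_jj^{-2(\alpha_0+\alpha_3)}<\infty.$$

*Removing the design.* Each $f_j$ is nonnegative and decreasing. Thus $f_j(W_j)$ is at most $f_j(t)$ if $W_j\ge t$, and at most $f_j(0)$ otherwise. By (2.4),

$$\bar{\mathcal E}_N\le\mathcal E_N\le2\sum_jf_j(W_j)\le2F(t)+2\sum_jf_j(0)\,\mathbb 1\{W_j<t\}.\tag{A.1}$$

Since $\mathbb EW_j=N$ and $\operatorname{Var}W_j\le\kappa N$, Chebyshev's inequality gives $\mathbb P\{W_j<N/2\}\le4\kappa/N$. Hence

$$\mathbb E\bar{\mathcal E}_N\le\mathbb E\mathcal E_N\le2F(N/2)+\frac{8\kappa F(0)}N.\tag{A.2}$$

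*Evaluating $F$.* Because $a_j\asymp j^{-u}$, we have $r_j(t)\asymp1\wedge(j^u/t)$ uniformly in $j\ge1$ and $t\ge3$. Therefore

$$V(t)\asymp\frac1t\sum_{j\le t^{1/u}}j^{2(\alpha_1-\alpha_0)}+\sum_{j>t^{1/u}}j^{-2(\alpha_0+\alpha_3)}\asymp\rho(t)+t^{-v}\asymp\rho(t).\tag{A.3}$$

Here we compared each power sum with its integral. The three cases of (3.1) occur as $2(\alpha_1-\alpha_0)$ is greater than, equal to, or less than $-1$.

Next, $-2\alpha_0=2s-ub$ gives

$$B(t)\asymp t^{-b}\sum_jj^{2s}(\ell_j^\dagger)^2\,h(j^u/t),\qquad h(z):=z^{-b}\wedge z^{2-b}.\tag{A.4}$$

If $b<2$, then $h\le1$ and $h(z)\to0$ as $z\to0$. Since $\ell^\dagger\in\mathcal H^s$, dominated convergence gives $B(t)=o(t^{-b})$. If $b\ge2$, then $h(j^u/t)\le(j^u/t)^{2-b}\le t^{b-2}$, so $B(t)=O(t^{-2})$.

Insert these estimates into (A.2). As $\rho(N/2)\asymp\rho(N)\ge1/N$, we obtain (3.2) for both estimators. ∎

**Proof of Theorem 3.3.** Take $t=(1-\delta)N$ in (A.1) and put $p:=\exp(-N\delta^2/(4\kappa))$. By Lemma B.1, the series $\sum_jf_j(0)\mathbb 1\{W_j<t\}$ has expectation at most $p^2F(0)$. By Markov's inequality, it exceeds $pF(0)$ with probability at most $p$. Outside that event,

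$$\bar{\mathcal E}_N\le\mathcal E_N\le2F(t)+2pF(0).$$

For fixed $\delta$, we have $p=o(\rho(t))$. The preceding estimates of $B$ and $V$ complete the proof. ∎

**Proof of Theorem 3.4.** Set

$$d_j:=\vartheta_j^2(\ell_j^\dagger)^2r_j(N)^2+\vartheta_j^2\sigma_j^2r_j(N)\,\mathbb 1\{j\le N^{1/u}\},\qquad D:=\sum_jd_j.$$

The terms $j\le N^{1/u}$ in (A.3) already contribute order $\rho(N)$, so $D\asymp Q_N$.

Call $j$ *good* if $|W_j-N|\le\delta N$. For good $j$, we have $R_j\ge r_j(2N)\ge r_j(N)/2$. If also $j\le N^{1/u}$, then $a_jN\gtrsim1$, and so

$$1-R_j=a_jW_jR_j\ge\frac{1-\delta}2\cdot\frac{a_jN}{1+a_jN}\gtrsim1-\delta.$$

By (2.4), a good index therefore contributes at least $d_j/4$ to $\mathcal E_N$, and at least a fixed multiple of $(1-\delta)d_j$ to $\bar{\mathcal E}_N$. The sum of $d_j$ over the other indices has expectation at most $qD$. By Markov's inequality, it exceeds $D/2$ with probability at most $2q$. This proves (3.3).

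For $\delta=1/2$ and $N\ge16\kappa$, Chebyshev's inequality gives $2q\le1/2$. Thus $\mathbb E\mathcal E_N\ge\mathbb E\bar{\mathcal E}_N\gtrsim Q_N$. The reverse bound follows from (A.2), since $F(N/2)\le4F(N)\asymp Q_N$ and $Q_N\ge1/N$. ∎

## Appendix B. Supporting Lemma

The following lower tail bound for sums of nonnegative variables is known; see Maurer [6].

**Lemma B.1.** *Under Assumption 2.1, for all $j$ and $\delta\in(0,1)$,*

$$\mathbb P\{W_j<(1-\delta)N\}\le\exp\big(-N\delta^2/(2\kappa)\big).$$

*Proof.* Let $U=g_{j1}^2/w_j^2$ and $\lambda>0$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$\mathbb Ee^{-\lambda U}\le1-\lambda+\kappa\lambda^2/2\le e^{-\lambda+\kappa\lambda^2/2}.$$

Markov's inequality for $e^{-\lambda W_j}$ and independence over $n$ bound the probability by $\exp(N(-\lambda\delta+\kappa\lambda^2/2))$. Choose $\lambda=\delta/\kappa$. ∎
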